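\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\step}[2]{\par\medskip\noindent{\bf Step #1:} {\em #2}\par\smallskip}

\begin{document}

\title{Random Energy Models on a Lattice:\\ the Correction to Derrida's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Put $q$-state spins on $\Z^d$, and give each pair of states on each nearest neighbour edge an independent standard Gaussian energy. This is a Bolthausen--Kistler model with infinitely many blocks. Write its ground state energy per site as $\sqrt{2d\log q}\,(1-\Delta/(2\log q))$, so that $\Delta=0$ is the value for the random energy model. As $q\to\infty$, we prove that $\Delta\sim\pi^2/\log q$ for $d=1$, that $\log(1/\Delta)$ is of order $(\log q)^{2/3}$ for $d=2$, and that $\Delta\sim C(\log q)^{-1/\sqrt2}q^{-(3-2\sqrt2)}$ for each fixed $d\ge3$, with an explicit $C$ that does not depend on $d$. At any fixed fraction, less than one, of Derrida's freezing temperature, the free energy obeys the same estimates, up to a constant factor when $d\geq3$.
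\end{abstract}

\section{Introduction}

In the model of Bolthausen and Kistler \cite{BK}, a configuration is cut into $n$ blocks, and certain sets of blocks carry independent random energies. Jana and Rao \cite{JR} derive its free energy from a large deviation principle. Their rate function is finite on a region cut out by one inequality for each set $A$ of blocks: the energies inside $A$ may not cost more entropy than $A$ has. The number $n$ is fixed there, and their closing remark leaves $n=\infty$ open even for hierarchical models.

Let the blocks be the sites of a $d$-dimensional torus, and let the energies sit on its edges. At the optimum, the inequality for $A$ then holds with a margin proportional to the boundary of $A$. So on a fixed torus the geometry disappears as the blocks grow, and one finds the free energy of Derrida's random energy model (REM) \cite{D}. But a margin of surface order can be overcome by fluctuations in the bulk. We therefore send $n$ to infinity first, and ask how far the model is from the REM when each block has $q$ states.

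Let $V=(\Z/L\Z)^d$ with $L\ge4$, and $n=L^d$. For $\tau\in\{1,\dots,q\}^V$ put
$$H(\tau)=\sum_{e=(x,y)}g_e(\tau_x,\tau_y),\qquad Z(\beta)=\sum_\tau e^{\beta H(\tau)}.$$
The first sum is over the $dn$ positively oriented edges, and all the $g_e(a,a')$ are independent standard Gaussians. The limits $f(\beta)=\lim_L n^{-1}\E\log Z(\beta)$ and $\gamma=\lim_L n^{-1}\E\max H$ exist, by the usual cutting into boxes. Put
$$k=\log q,\qquad \beta_c=\sqrt{2k/d}.$$
For $q^n$ independent energies of variance $dn$, these limits would be $\beta\sqrt{2dk}$ (if $\beta\ge\beta_c$) and $\sqrt{2dk}$. We measure the discrepancy by
$$\Delta(b)=2k-\frac{f(b\beta_c)}{b}\quad(1\le b<\infty),\qquad \Delta(\infty)=2k-\beta_c\gamma .$$
This is nondecreasing in $b\in[1,\infty]$. We prove that for fixed $d$, as $q\to\infty$,
$$\Delta(\infty)=\begin{cases}(1+o(1))\,\pi^2/k & d=1,\\ \exp(-\Theta(k^{2/3})) & d=2,\\ (1+o(1))\,p_q & d\ge3,\end{cases}$$
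where
\begin{equation}\label{pq}
p_q=(1+\sqrt2)\,\Gamma(2-\sqrt2)\,(4\pi k)^{-1/\sqrt2}\,q^{-(3-2\sqrt2)} .
\end{equation}
The same holds for $\Delta(b)$ with $b>1$ fixed, except that for $d\geq3$ we only obtain the order $p_q$.

Physicists have studied this model, in \cite{FPR} for $d=1$ and in \cite{BCTT} in higher dimension. The answer for $d=1$ has the form predicted by Brunet and Derrida \cite{BD1}. The main results are those for $d\ge2$, where we know of no earlier statement, rigorous or not. Section 2 contains two general bounds. We apply them to the line first, as it is the simplest case. Related work is discussed after the proofs in each section.

\section{Lattice Random Energy Model}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, and $q$ is large. Let $P$ be the law of the disorder, and write $g_e(\tau)=g_e(\tau_x,\tau_y)$. Given $h\in[0,1]$, put
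$$\theta=\sqrt{2(k-h)/d},\qquad J=\frac{k-h}{2d},\qquad X^\tau_e=g_e(\tau)-\theta,\qquad \ell_e(\tau)=\theta g_e(\tau)-\frac{\theta^2}2,$$
and $\ell(\tau)=\sum_e\ell_e(\tau)$. Fix a configuration $\sigma$, write $X=X^\sigma$, and let $dQ=e^{\ell(\sigma)}dP$. Under $Q$, the $X_e$ and the entries not used by $\sigma$ are independent standard Gaussians.

For a set $F$ of edges, $X(F)=\sum_{e\in F}X_e$. Sums over sets of sites are written in the same way. For $A\subset V$, let $E_A$ and $\partial A$ be the sets of edges with two ends and with exactly one end in $A$. Since $|E_A|=d|A|-|\partial A|/2$,
\begin{equation}\label{id}
q^{-|A|}\prod_{e\in E_A}e^{\ell_e(\tau)}=\exp\big(\theta X^\tau(E_A)-h|A|-J|\partial A|\big).
\end{equation}
Summed over the $q^{|A|}$ values of $\tau|_A$, the left side has $P$-mean one. Thus, for $h=0$,
\begin{equation}\label{markov}
P\big(\theta X^\tau(E_A)>J|\partial A|+y\ \text{ for some }\tau\big)\le e^{-y}.
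\end{equation}
This is the inequality of \cite{BK,JR} for the set $A$, with its margin $J|\partial A|$.

\begin{thm}\label{cells}
Let $h=0$, $s\ge0$ and $b=1+s/k$. Let $F$ be a finite set of edges. Suppose that, for infinitely many $L$, the torus contains $\delta n$ disjoint translates of $F$, and that these cover all edges if $s>0$. For a Borel set $\mathcal B\subset\mathbb R^F$ put
$$\epsilon=P(X^\tau|_F\in\mathcal B\text{ for some }\tau),\qquad u=\E_Q\big[e^{s\theta X(F)/k};\,X|_F\notin\mathcal B\big].$$
If $u>0$, then
$$b\,\Delta(b)\ge\delta\Big[(1-\epsilon)\log\frac1u-\frac{\epsilon s^2|F|}{dk}-\log2\Big].$$
\end{thm}

\begin{proof}
We have
$$Z(b\beta_c)=e^{2kbn}q^{-n}\sum_\tau\prod_e e^{\ell_e(\tau)+s\theta X^\tau_e/k}.$$
Call a translate of $F$ bad if the event defining $\epsilon$ occurs there, and condition on the list of bad translates. The translates remain independent. For each $\tau$, the product over one of them has conditional mean at most $u/(1-\epsilon)$ if it is not bad, and at most $e^{s^2|F|/(dk)}/\epsilon$ if it is. Uncovered edges contribute mean one. Apply Jensen's inequality conditionally, then average, and bound the binary entropy of $\epsilon$ by $\log2$.
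\end{proof}

For the other direction, note that $P$ is invariant under relabelling the states separately at each site. Let $K(\tau)$ be events of positive probability such that each relabelling $\pi$ carries $K(\tau)$ to $K(\pi\tau)$. Write $K=K(\sigma)$ and $\tQ=Q(\,\cdot\mid K)$, and put
$$W(\tau)=\frac{e^{\ell(\tau)}1_{K(\tau)}}{Q(K)},\qquad D=\E_{\tQ}\log\Big(q^{-n}\sum_\tau\E_{\tQ}[W(\tau)\mid X]\Big).$$

\begin{thm}\label{plant}
For every $h\in[0,1]$,
$$2k-\frac{\beta_c}n\E\max H\le h+h^2-\frac{\beta_c}{n}\E_{\tQ}X(E_V)+2\sqrt{kD/n}.$$
\end{thm}

\begin{proof}
The average $\overline W=q^{-n}\sum_\tau W(\tau)$ is a probability density with respect to $P$. A function invariant under relabelling, such as $\max H$ or $\overline W$, has the same law under $\overline WP$ as under $\tQ$. So the relative entropy of $\overline WP$ with respect to $P$ is $\E_{\tQ}\log\overline W$, which is at most $D$ by Jensen's inequality.

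Since $\max H$ is $\sqrt{dn}$-Lipschitz, Gaussian concentration gives $\log\E e^{t(\max H-\E\max H)}\le dnt^2/2$. The entropy inequality, optimized over $t$, now yields
$$\E\max H+\sqrt{2dnD}\ge\E_{\tQ}\max H\ge\E_{\tQ}H(\sigma)=dn\theta+\E_{\tQ}X(E_V).$$
Multiply by $\beta_c/n$, and use $d\beta_c\theta=2\sqrt{k(k-h)}\ge2k-h-h^2$.
\end{proof}

Suppose in particular that $K(\tau)$ is the event that $X^\tau$ lies in a given set. At most $q^{n-|A|}$ configurations $\tau$ agree with $\sigma$ exactly on $A$. For these, the $g_e(\tau)$ with $e\notin E_A$ are standard and independent of $X$ under $\tQ$. So (\ref{id}) gives
\begin{equation}\label{Dsimple}
D\le\E_{\tQ}\log\sum_{A\subset V}e^{\theta X(E_A)-h|A|-J|\partial A|}\,\frac{Q(K\mid X_e,\ e\in E_A)}{Q(K)}.
\end{equation}
Without the last factor, this sum is the partition function of an Ising model in a random field of relative strength of order $k^{-1/2}$.

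That the overlap with a reference configuration should behave like such an Ising model is argued, by approximate replica calculations, in \cite{BCTT}. Planting is a standard device for random constraint satisfaction problems \cite{AC}. The use of concentration to exploit a weak moment estimate goes back to Frieze \cite{F}.

\section{The Model on the Line}

\begin{thm}
Let $d=1$ and fix $b\in(1,\infty]$. Then $k\Delta(b)\to\pi^2$ as $q\to\infty$.
\end{thm}

\begin{proof}
By monotonicity in $b$, the following two steps suffice.

\step1{For $0<\omega<\pi$ there is $s>0$ with $\liminf k\Delta(1+s/k)\ge\omega^2$.}
Choose $1<a<a'<\pi/\omega$. Let $\phi(x)=\sin(\omega(a'-x))$, and take $s>0$ with $s\phi(0)\ge\phi'(0)$. Fix $T>0$. In Theorem \ref{cells}, let $F$ consist of $M=\lfloor Tk\rfloor$ consecutive edges, so that $\delta=1/M$. Let $\mathcal B$ be the set where $\theta X(I)>ak$ for some interval $I\subset F$. For an interval $A$ of sites $J|\partial A|=k$, so (\ref{markov}) gives $\epsilon\le M^2q^{1-a}\to0$.

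Let $B_t$ be Brownian motion with variance $2t$, and put $m_t=-\min_{t'\le t}B_{t'}$ and $\rho_t=B_t+m_t$. By Donsker's theorem and uniform integrability,
$$\limsup_{q\to\infty}u\le\E\Big[e^{sB_T};\ \max_{t\le T}\rho_t\le a\Big].$$
By It\^o's formula and the choice of $s$, the process $e^{\omega^2t-sm_t}\phi(\rho_t)$, stopped when $\rho$ reaches $a'$, is a nonnegative supermartingale. As $\phi$ is positive on $[0,a]$, the last expectation is at most $C'e^{-\omega^2T}$, with $C'$ independent of $T$. Hence $\liminf k\Delta(1+s/k)\ge\omega^2-T^{-1}\log(2C')$. Let $T\to\infty$.

\step2{For $\lambda>\pi^2$, $\limsup k\Delta(\infty)\le\lambda$.}
Choose $a\in(0,1)$ with $\lambda>\pi^2/a^2$. Take $h=\lambda/k$, and cut the cycle into segments of $M=\lfloor k^{3/2}\rfloor$ edges, with $M$ dividing $L$. Let $K$ be the event that in each segment the partial sums $S_j$ of $\theta X_e$ satisfy $\max_j|S_j|\le ak/2$ and $|S_M|\le1$. By symmetry $\E_{\tQ}X(E_V)=0$.

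Let $\kappa$ be the $Q$-probability of this event for one segment. The eigenfunction expansion for Brownian motion killed outside an interval gives $\kappa\ge ck^{-1}\exp(-\pi^2M/(a^2k))$. So $1+\log(1/\kappa)\le hM$ for large $q$.

Let $A\neq V$ consist of $r$ arcs. The edges of an arc with $v$ sites meet $j\le v/M+2$ segments. On $K$, this arc contributes at most $ak+j$ to $\theta X(E_A)$. The ratio in (\ref{Dsimple}) is at most the product of $\kappa^{-j}$ over the arcs. So the logarithm of the term for $A$ is at most
$$akr+hM\Big(\frac{|A|}M+2r\Big)-h|A|-(k-h)r\le-\frac{1-a}4\,k|\partial A| .$$
Likewise the term for $A=V$ is at most one. Since $\partial A$ determines $A$ up to complement, $D\le\log2+nq^{-(1-a)/4}$. Now use Theorem \ref{plant}.
\end{proof}

For $d=1$, $\gamma$ is the speed of the particle system of \cite{BD2} with Gaussian steps. Gumbel steps, their perturbations and certain steps bounded above are treated in \cite{CQR}. The analogous correction for branching random walk with selection was proved in \cite{BG}, and confinement to a strip is the usual mechanism in such results. For $q=2^m$ our relative correction is asymptotic to $\pi^2/(2m^2\log^22)$. Thus the power $m^{-3/2}$, offered in \cite{FPR} as an empirical fit for small $m$, is not the asymptotic one.

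\section{Random Field Ising Model (RFIM)}

In this section $d\ge2$, and the $X_e$ are independent standard Gaussians. We first recall some facts about subsets of $\Z^d$.

Every finite $U$ satisfies $|\partial U|\ge2d|U|^{(d-1)/d}$. Call a finite nonempty $U$ \emph{simple} if it and its complement are connected. Then $\partial U$ is connected, edges within distance two being regarded as adjacent \cite{T}. Consequently, at most $C^m$ simple sets with $|\partial U|=m$ contain a given site. Also, such a boundary meets at most $C(1+m/R)$ cubes of a grid of mesh $R$.

Write $E_U^+=E_U\cup\partial U$ and $\|X\|_U=\max(|X(E_U)|,|X(E_U^+)|)$. Let $A$ be finite. For each component of $A$, take its holes (the bounded components of its complement), and also its union with its holes. The resulting sets $U_i$ are simple, and we call them the \emph{contours} of $A$. The edges inside a component are those inside the filled component, less those touching a hole. Hence
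\begin{equation}\label{cont}
\partial A=\bigsqcup_i\partial U_i,\qquad X(E_A)\le\sum_i\|X\|_{U_i}.
\end{equation}
For a cube $\Lambda$, let $\mathcal C(\Lambda,m_0)$ be the family of $A\subset\Lambda$ whose contours all have $|\partial U_i|\ge m_0$. The contours determine $A$, so Peierls' count gives
\begin{equation}\label{peierls}
\log\sum_{A\in\mathcal C(\Lambda,m_0)}e^{-k|\partial A|/(8d)}\le|\Lambda|\sum_{m\ge m_0}C^mq^{-m/(8d)}\le|\Lambda|\,q^{-m_0/(16d)}.
\end{equation}

Let $\mathcal S_R$ be the family of simple subsets of $[-R,R]^d$ containing the origin. For independent standard Gaussians $\zeta_x$, put $G_R=\E\max_{U\in\mathcal S_R}\zeta(U)/|\partial U|$. We use two known results.
\begin{itemize}
\item If $d=2$ and $R\ge3$, then $c(\log R)^{3/4}\le G_R\le C(\log R)^{3/4}$. This is Theorem 1.6 in the arXiv version of Ding and Wirth \cite{DW}, who trace it to Leighton and Shor \cite{LS} and to Talagrand.
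\item If $d\ge3$, then $\sup_RG_R<\infty$. This is due to Chalker \cite{C} and to Fisher, Fr\"ohlich and Spencer \cite{FFS}; see also \cite{DZ}.
\end{itemize}
Take for $\sqrt d\,\zeta_x$ the sum of $X_e$ over the $d$ positively oriented edges leaving $x$. Then $X(E_U)$ and $X(E_U^+)$ differ from $\sqrt d\,\zeta(U)$ by centred Gaussians of variance at most $|\partial U|$. By the count $C^m$ and a union bound, the supremum of the absolute differences divided by $|\partial U|$ has mean at most $C$. Using also the symmetry of $\zeta$, we get
\begin{equation}\label{animal}
\E\max_{U\in\mathcal S_R}\frac{X(E_U)}{|\partial U|}\ge G_R-C,\qquad \E\max_{U\in\mathcal S_R}\frac{\|X\|_U}{|\partial U|}\le C(G_R+1).
\end{equation}

Now let $0\le\theta\le\beta_c$, $0\le\eta\le1$ and $J_0=k/(2d)-1$. Put
$$\Psi(A)=\theta X(E_A)-\eta|A|-J_0|\partial A|.$$
Let $\mathcal A$ be the family of $A\subset V$ with no \emph{one-point hole}, that is, no site outside $A$ all of whose neighbours are in $A$.

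\begin{thm}\label{rfim}
The following hold for large $q$, uniformly in $\theta\in[0,\beta_c]$.

(a) If $d=2$ and $\eta=0$, then for infinitely many $L$,
$$\E\log\sum_{A\subset V}e^{\Psi(A)}\le n\exp(-ck^{2/3}).$$

(b) If $d\ge3$ and $\eta=q^{-0.173}$, then for all $L$,
$$\E\log\sum_{A\in\mathcal A}e^{\Psi(A)}\le Cn\Big(\frac1q+\frac kL\Big).$$
\end{thm}

\begin{proof}
The first two steps serve both parts.

\step1{Let $\Lambda$ be a cube of side $R\ge3$. If $d=2$, assume $R\le\exp(c_0k^{2/3})$, with $c_0$ a small constant. There is a random variable $\mathcal E_1\ge0$ such that
$$\theta X(E_A)\le\frac k{8d}|\partial A|+\mathcal E_1\quad\text{for all }A\in\mathcal C(\Lambda,m_0).$$
Its mean is at most $|\Lambda|q^{-c}$ if $d=2$, and at most $|\Lambda|q^{-c\sqrt{m_0}}$ if $d\ge3$.}
Let $Y_{x,m}$ be the maximum of $\theta\|X\|_U$ over simple $U\subset\Lambda$ with $x\in U$ and $|\partial U|=m$ (zero if there is none). By (\ref{animal}), $\E Y_{x,m}\le km/(16d)$. By isoperimetry, the square of its Lipschitz constant is at most $Ckm^{d/(d-1)}$. So Gaussian concentration gives
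$$\E\Big(Y_{x,m}-\frac{km}{8d}\Big)_+\le Ckm\exp\big(-ckm^{(d-2)/(d-1)}\big).$$
Assign each contour of $A$ to the inner end of one of its boundary edges. A site receives at most $2d$ contours. By (\ref{cont}) we may take
$$\mathcal E_1=2d\sum_{x\in\Lambda}\sum_{m\ge m_0}\Big(Y_{x,m}-\frac{km}{8d}\Big)_+ .$$
Sum the bounds over $m$. For $d=2$, only $m\le4R^2=q^{o(1)}$ occurs.

\step2{For $S\subset V$, replacing a family of sets $A$ by the family of sets $A\setminus S$ lowers $\E\log\sum e^{\Psi(A)}$ by at most $Ck|S|$.}
The map $A\mapsto A\setminus S$ is at most $2^{|S|}$ to one. It changes $\Psi$ by at most the sum of $\theta|X_e|+J_0+1$ over the edges touching $S$.

\step3{Part (a) holds.}
Let $R=\lfloor\exp(c_0k^{2/3})\rfloor$, and let $R+1$ divide $L$. Remove a grid $S$ of at most $2n/R$ sites which separates the torus into squares of side $R$. The sum over $A\subset V\setminus S$ factorizes over the squares. By Steps 1 and 2 and (\ref{peierls}) with $m_0=1$, the expectation in (a) is at most $Cn(k/R+q^{-c})$.

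\medskip
From now on $d\ge3$. For a finite connected set $U$, define its weights as a component and as a hole:
$$w_U=e^{\Psi(U)},\qquad w'_U=\exp\big(-\theta X(E_U^+)+\eta|U|-J_0|\partial U|\big).$$

\step4{Let $v=|U|$. There are $s,s'\in(0,1]$ and $C_v$, none depending on $q$, such that
$$\E w_U^s\le C_vq^{-1},\qquad \E(w'_U)^{s'}\le\begin{cases}C_vq^{-0.175}&\text{if }v\ge2,\\ C_vq^{-1}&\text{if }v>125.\end{cases}$$}
Put $\rho=|\partial U|/(2d)\ge v^{2/3}$. Then $|E_U|=d(v-\rho)$ and $|E_U^+|=d(v+\rho)$. So
$$\E w_U^s\le C_vq^{s^2(v-\rho)-s\rho},\qquad\E(w'_U)^{s'}\le C_vq^{s'^2(v+\rho)-s'\rho}.$$
For $s=v^{-1/3}$ the first exponent is at most $-1$. For $s'=\rho/(2(v+\rho))$ the second is
$$-\frac{\rho^2}{4(v+\rho)}\le-\frac{v^{2/3}}{4(1+v^{1/3})}.$$
The right side decreases in $v$. It equals $-0.1756\ldots$ at $v=2$ and $-25/24$ at $v=125$.

\medskip
Let $\Lambda=\{1,\dots,L-1\}^d\subset\Z^d$. Let $\xi_x$ be the sum of $\log(1+w'_U)$ over connected $U\ni x$ with $2\le|U|\le125$.

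\step5{If $m_0$ is a large enough constant, there is $\mathcal E_2\ge0$ with $\E\mathcal E_2\le Cn/q$ such that
$$\xi(A)\le\eta|A|+\frac k{8d}|\partial A|+\mathcal E_2\quad\text{for all }A\in\mathcal C(\Lambda,m_0).$$}
The sum $\xi_x$ has a bounded number of terms. By convexity, Step 4 and $(1+w)^{s'}\le1+w^{s'}$, there is a constant $t_0>0$ with $\E e^{t_0\xi_x}\le1+Cq^{-0.175}$. Split $\Z^d$ into a bounded number $\chi$ of classes, within each of which the $\xi_x$ are independent. Put $t=t_0/\chi$, and tile $\Z^d$ by cubes $\square$ of side $R=\lfloor q^{0.175/d}\rfloor$. H\"older's inequality gives $\E e^{t\xi(\square)}\le C$, whence
$$\E\big(\xi(\square)-k/t\big)_+\le C/q .$$
Let $\mathcal E_2$ be the sum of these positive parts over the cubes meeting $\Lambda$. Then $\xi(A)-\mathcal E_2$ is at most $k/t$ times the number of cubes meeting $A$.

The cubes contained in $A$ contribute at most $\eta|A|$, because $\eta R^d\ge k/t$ for large $q$. Any other cube meeting $A$ contains an edge of $\partial A$. So there are at most $C|\partial A|(1/m_0+1/R)$ of these. Neither $C$ nor $t$ depends on $m_0$, and the claim follows.

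\step6{Part (b) holds.}
Fix $m_0$ so large that Step 5 applies, and that the bounds in Step 1 and (\ref{peierls}) are at most $n/q$. Apply Step 2 to the set of sites with a zero coordinate. At cost $Ckn/L$, this reduces the sum to sets $A\subset\Lambda$ with no one-point hole in $\Z^d$.

Given such an $A$, delete its components of at most $m_0^2$ sites, obtaining $A_1$. Then fill the components of $\Z^d\setminus A_1$ of at most $m_0^2$ sites, obtaining $A_2$. A one-point hole of $A_1$ would be one of $A$, so each filled set has at least two sites. Every component of $A_2$ or of its complement has more than $m_0^2$ sites. Each contour of $A_2$ contains such a component, so $A_2\in\mathcal C(\Lambda,m_0)$ by isoperimetry. Moreover
$$e^{\Psi(A)}=e^{\Psi(A_2)}\prod_{U\text{ deleted}}w_U\prod_{U\text{ filled}}w'_U .$$
The set $A$ is determined by $A_2$ and the two lists, and the filled sets lie in $A_2$. Summing over the lists,
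$$\sum_Ae^{\Psi(A)}\le e^{\mathcal E_3}\sum_{A_2\in\mathcal C(\Lambda,m_0)}e^{\Psi(A_2)+\xi(A_2)},$$
where, with $U$ ranging over connected subsets of $\Lambda$,
$$\mathcal E_3=\sum_{|U|\le m_0^2}\log(1+w_U)+\sum_{125<|U|\le m_0^2}\log(1+w'_U).$$
Step 4 and $\log(1+w)\le w^s/s$ give $\E\mathcal E_3\le Cn/q$. By Steps 1 and 5,
$$\Psi(A_2)+\xi(A_2)\le\mathcal E_1+\mathcal E_2-\frac{k}{8d}|\partial A_2|.$$
Finish with (\ref{peierls}).
\end{proof}

The number $0.173$ only has to lie between $3-2\sqrt2=0.1715\ldots$ and $0.175$. One-point holes must be left out: for them Step 4 gives only the exponent $1/8$.

\section{The Model in the Plane}

\begin{thm}
Let $d=2$. There are $c,C>0$ such that, for all large $q$ and all $b\in[1,\infty]$,
$$\exp(-Ck^{2/3})\le\Delta(b)\le\exp(-ck^{2/3}).$$
\end{thm}

\begin{proof}
Take $h=0$, so that $\theta=\sqrt k$ and $J=k/4$.

\step1{$\Delta(1)\ge\exp(-Ck^{2/3})$.}
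Let $R=\lceil\exp(C_0k^{2/3})\rceil$ and $Y=\max_{U\in\mathcal S_R}X(E_U)/|\partial U|$. By (\ref{animal}), $\E_QY\ge\sqrt k$ if $C_0$ is large. Apply Theorem \ref{cells} with $s=0$, with $F$ the edges inside $[-R,R]^2$, and with $\mathcal B=\{Y>\sqrt k/2\}$. As $Y$ is $1$-Lipschitz, $u\le e^{-k/8}$. On $\mathcal B$ some $U\in\mathcal S_R$ has $\theta X(E_U)>2J|\partial U|$. So (\ref{markov}) gives
$$\epsilon\le\sum_{m\ge4}C^me^{-Jm}\to0 .$$
Hence $\Delta(1)\ge(2R+1)^{-2}$ for large $q$.

\step2{$\Delta(\infty)\le\exp(-ck^{2/3})$.}
Let every $K(\tau)$ be the sure event. By (\ref{Dsimple}) and Theorem \ref{rfim}(a), $D\le n\exp(-ck^{2/3})$ for infinitely many $L$. Apply Theorem \ref{plant}.
\end{proof}

Thus in the plane the inequalities of \cite{BK,JR}, inactive on any fixed torus as $q\to\infty$, do constrain the system on the scale $\exp(\Theta(k^{2/3}))$. This is the Imry--Ma mechanism \cite{IM}. The scale is the correlation length $\exp(\Theta(\varepsilon^{-4/3}))$ of the planar RFIM found in \cite{DW}, at field strength $\varepsilon=k^{-1/2}$.

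\section{Models in Three or More Dimensions}

\begin{thm}
Fix $d\ge3$, and let $p_q$ be as in (\ref{pq}). Then $\Delta(\infty)\sim p_q$ as $q\to\infty$. For fixed $b\in(1,\infty)$,
$$\tfrac12\big(1-2^{1/b-1}\big)-o(1)\le\frac{\Delta(b)}{p_q}\le1+o(1).$$
\end{thm}

\begin{proof}
Let $K(\tau)$ be the event that every change of $\tau$ at one site strictly lowers $H$. On an edge $(x,y)$, call the entry $g_e(a,a')$ \emph{planted} if both $a=\sigma_x$ and $a'=\sigma_y$, \emph{rival} if exactly one of these holds, and \emph{free} otherwise.

Let $T_x(a)$ be $(2d)^{-1/2}$ times the energy of the edges at $x$, when $\sigma_x$ is replaced by $a$. Put $T_x=T_x(\sigma_x)$ and $M_x=\max_{a\ne\sigma_x}T_x(a)$. Under $Q$, the variable $T_x$ is a function of $X$ with law $N(\sqrt{2d}\,\theta,1)$. The $M_x$ depend on disjoint sets of rival entries, and each is a maximum of $q-1$ independent standard Gaussians. Put
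$$N_x=\{T_x\le M_x\},\qquad p(\theta)=Q(N_x),\qquad r=r(\theta)=-\log(1-p(\theta)).$$
Then $K=\bigcap_xN_x^c$. Each $N_x$ is decreasing in the planted entries and increasing in the rival ones, so Harris' inequality applies to these events. Let $\Phi$ be the standard normal distribution function, and $\overline\Phi=1-\Phi$.

\step1{$p(\theta)\sim p_q$, uniformly for $|\theta-\beta_c|\le2/k$.}
Let $\alpha=\sqrt2-1$ and $u_q=\sqrt{2k}-\log(4\pi k)/(2\sqrt{2k})$. The variable $Y=\sqrt{2k}(M_x-u_q)$ converges to the Gumbel law, and a union bound gives $Q(Y>y)\le Ce^{-y/2}$ for $y\ge0$. We have $p(\theta)=\E\overline\Phi(z-Y/\sqrt{2k})$, where
$$z=\sqrt{2d}\,\theta-u_q=\alpha\sqrt{2k}+\frac{\log(4\pi k)}{2\sqrt{2k}}+O(1/k).$$
The ratio $\overline\Phi(z-y/\sqrt{2k})/\overline\Phi(z)$ tends to $e^{\alpha y}$ locally uniformly. By log-concavity it is at most $e^{(\alpha+o(1))y_+}$. Since $\alpha<1/2$, we may pass to the limit in the expectation:
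$$p(\theta)\sim\Gamma(1-\alpha)\overline\Phi(z)\sim\frac{\Gamma(1-\alpha)}\alpha(4\pi k)^{-(1+\alpha)/2}q^{-\alpha^2}=p_q .$$

\step2{The lower bounds hold.}
Take $h=0$ and $p=p(\beta_c)$. A maximizer $\tau$ of $H$ almost surely satisfies $K(\tau)$. Therefore
$$\beta_c\E\max H\le\log\E\sum_\tau e^{\beta_cH(\tau)}1_{K(\tau)}=2kn+\log Q(K).$$
For neighbours $x,y$, the sum $T_x+T_y$ has mean $4\sqrt k$ and variance $2+1/d$. For $t=\alpha\sqrt{2k}$ we have $\E e^{tM_x}\le(\E e^{\sqrt{2k}M_x})^\alpha\le q^{2\alpha}$. Hence
$$Q(N_x\cap N_y)\le\E_Qe^{t(M_x+M_y-T_x-T_y)}\le q^{-(2-1/d)\alpha^2}=o(p).$$
Now argue as in \cite{BS}. Order the sites. Let $K_1$ and $K_2$ be the intersections of the $N_y^c$ over the earlier neighbours and the earlier non-neighbours of $x$. As $N_x$ is independent of $K_2$, Harris' inequality gives
$$Q(N_x\mid K_1\cap K_2)\ge Q(N_x\cap K_1\mid K_2)\ge p-\sum_{y\sim x}Q(N_x\cap N_y)=(1-o(1))p .$$
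Multiplying the complementary probabilities gives $\Delta(\infty)\ge(1-o(1))p$.

For finite $b$, let $\mathcal G$ be the Gibbs measure at $b\beta_c$. Then
$$Z(b\beta_c)^{1/b}=\sum_\tau e^{\beta_cH(\tau)}\mathcal G(\tau)^{1-1/b}.$$
Take $L$ even. Under $\mathcal G$ the even spins are independent given the odd ones. So $\mathcal G(\sigma)\le2^{-\nu}$, where $\nu$ counts the even $x$ for which $N_x$ occurs. Under $Q$, $\nu$ is binomial with parameters $n/2$ and $p$. Thus
$$\E Z(b\beta_c)^{1/b}\le e^{2kn}\big(1-(1-2^{1/b-1})p\big)^{n/2},$$
and Jensen's inequality gives the stated bound.

\step3{For every $h\in[0,1]$,
$$D\le\frac{rn}{q-1}+\E_{\tQ}\log\sum_{A\in\mathcal A}\exp\big(\theta X(E_A)-(h-r)|A|-(J-r)|\partial A|\big).$$}
Let $\tau$ agree with $\sigma$ exactly on $A$. If $A$ has a one-point hole $x$, then $\sigma_x$ and $\tau_x$ cannot both be the unique best state at $x$. So $W(\tau)=0$ on $K$.

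Let then $A\in\mathcal A$. Let $B$ be the set of sites neither in $A$ nor adjacent to it, so that $|V\setminus B|\le|A|+|\partial A|$. Let $K'$ be the event that, for each $x\in B$, changing $\tau_x$ to any state outside $\{\tau_x,\sigma_x\}$ lowers $H(\tau)$. Then
$$Q(K)W(\tau)\le\prod_{e\in E_A}e^{\ell_e(\sigma)}\cdot\prod_{e\in\partial A}e^{\ell_e(\tau)}\cdot\Big(1_{K'}\prod_{e\in E_{V\setminus A}}e^{\ell_e(\tau)}\Big).$$
The three factors depend only on planted, rival and free entries respectively. Under $\tQ$ given $X$, the rival entries are independent Gaussians conditioned on a decreasing event. So the second factor has conditional mean at most one, by Harris' inequality.

The free entries are standard and independent of all the others. So, by a change of measure, the third factor has mean $\E_Q\prod_{x\in B}\Phi(T_x)^{q-2}$. Put $z_B=\E_Q\prod_{x\in B}\Phi(T_x)^{q-1}$. Harris' inequality gives $z_B\ge e^{-rn}$ and $Q(K)=z_V\ge z_Be^{-r|V\setminus B|}$. By Jensen's inequality, the mean of the third factor is at most
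$$z_B^{1-1/(q-1)}\le Q(K)\exp\Big(\frac{rn}{q-1}+r|A|+r|\partial A|\Big).$$
Sum over $\tau$ and use (\ref{id}).

\step4{$\Delta(\infty)\le(1+o(1))p_q$.}
Restrict $h$ to $[0,1/k]$, so that $|\theta-\beta_c|\le1/k$. By the symmetry of the torus, $\mu=\E_{\tQ}X_e$ does not depend on $e$. Differentiating $Q(K)=\E[e^{\ell(\sigma)}1_K]$ gives
$$dn\mu=\partial_\theta\log Q(K).$$
Since $\Phi$ is increasing and log-concave, $\log Q(K)=\log z_V$ is increasing in $\theta$, and concave by Pr\'ekopa's theorem. It lies between $-nr(\theta)$ and $0$. Comparing its derivative with the chord over $[\theta-1/k,\theta]$, we get
$$0\le d\mu\le k\,r(\theta-1/k)\le2kp_q .$$
Let $\eta=q^{-0.173}=o(p_q)$. The continuous function $h-r-d\theta\mu$ of $h$ is negative at $0$ and exceeds $\eta$ at $1/k$. For each $L$, choose $h$ so that
$$h=r+d\theta\mu+\eta .$$
Then $h=O(k^{3/2}p_q)$, uniformly in $L$.

We now use Harg\'e's theorem \cite{H}. It says that if a random vector $X$ has a log-concave density with respect to the law of a standard Gaussian vector $G$, then $\E\varphi(X-\E X)\le\E\varphi(G)$ for every convex $\varphi$. Under $\tQ$, this density is proportional to $\prod_x\Phi(T_x)^{q-1}$, which is log-concave. The logarithm in Step 3 is convex in $X$. So its mean can only increase if we replace each $X_e$ by $G_e+\mu$.

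Now $\theta\mu|E_A|\le d\theta\mu|A|$ and $J-r\ge J_0$. By the choice of $h$, Theorem \ref{rfim}(b) applies, and gives $D\le Cn(1/q+k/L)$. Since $\beta_c\ge\theta$ and $\mu\ge0$, Theorem \ref{plant} yields
$$2k-\frac{\beta_c}n\E\max H\le r+\eta+h^2+C\sqrt{k/q+k^2/L}.$$
Let $L\to\infty$. By Step 1, $r\sim p_q$, and the remaining terms are $o(p_q)$. Monotonicity in $b$ completes the proof.
\end{proof}

So for $d\ge3$ the leading correction comes from one local requirement: in a ground state, each spin must be the best reply to its neighbours. Counting only local optima is a known way to improve first moment bounds \cite{KKKS}. Here the improvement it gives is asymptotically exact. The dimension drops out because every site meets $2d$ edges, while there are $d$ edges per site. In fact $p(\beta_c)$ is the error probability for $q$ orthogonal signals in white Gaussian noise at half of capacity, whose exponent is classical \cite{G}.

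\section{Remarks}

1. We do not prove that $k^{-2/3}\log\Delta(\infty)$ converges when $d=2$. It would presumably require sharp asymptotics for the random isoperimetric problem behind $G_R$. A continuum version of that problem is studied in \cite{COP}.

\medskip\noindent
2. For $d\ge3$ and $1<b<\infty$ we have the order of $\Delta(b)$, but not its constant. In no dimension do we make a claim about Gibbs states, or about a phase transition at fixed $q$.

\medskip\noindent
3. Unlike the results of \cite{JR}, ours are for Gaussian disorder only. Gaussian concentration, the estimates on $G_R$ and Harg\'e's theorem all use this assumption. The exponent $3-2\sqrt2$ should be expected to change with the distribution.

\begin{thebibliography}{99}\small

\bibitem{AC} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{Proc. 49th FOCS} (2008).

\bibitem{BG} J. B\'erard and J.-B. Gou\'er\'e. Brunet--Derrida behavior of branching-selection particle systems on the line. \emph{Comm. Math. Phys.} 298 (2010).

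\bibitem{BCTT} G. Biroli, C. Cammarota, G. Tarjus and M. Tarzia. Random field Ising-like effective theory of the glass transition II: finite dimensional models. arXiv:1807.06301.

\bibitem{BK} E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16 (2006).

\bibitem{BS} R. Boppana and J. Spencer. A useful elementary correlation inequality. \emph{J. Combin. Theory Ser. A} 50 (1989).

\bibitem{BD1} \'E. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E} 56 (1997).

\bibitem{BD2} \'E. Brunet and B. Derrida. Exactly soluble noisy traveling-wave equation appearing in the problem of directed polymers in a random medium. \emph{Phys. Rev. E} 70 (2004).

\bibitem{C} J. Chalker. On the lower critical dimensionality of the Ising model in a random field. \emph{J. Phys. C} 16 (1983).

\bibitem{COP} X. Cheng, F. Otto and M. Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

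\bibitem{CQR} F. Comets, J. Quastel and A. F. Ram\'irez. Last passage percolation and traveling fronts. arXiv:1203.2368.

\bibitem{D} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24 (1981).

\bibitem{DW} J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.} 172 (2023); arXiv:2011.08768.

\bibitem{DZ} J. Ding and Z. Zhuang. Long range order for random field Ising and Potts models. \emph{Comm. Pure Appl. Math.} 77 (2024); arXiv:2110.04531.

\bibitem{FFS} D. S. Fisher, J. Fr\"ohlich and T. Spencer. The Ising model in a random magnetic field. \emph{J. Statist. Phys.} 34 (1984).

\bibitem{FPR} S. Franz, G. Parisi and F. Ricci-Tersenghi. Mosaic length and finite interaction-range effects in a one dimensional random energy model. arXiv:0711.4780.

\bibitem{F} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81 (1990).

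\bibitem{G} R. G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{H} G. Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130 (2004).

\bibitem{IM} Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35 (1975).

\bibitem{JR} N. K. Jana and B. V. Rao. Large deviations and random energy models. arXiv preprint, December 2006.

\bibitem{KKKS} L. Kirousis, E. Kranakis, D. Krizanc and Y. Stamatiou. Approximating the unsatisfiability threshold of random formulas. \emph{Random Structures Algorithms} 12 (1998).

\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9 (1989).

\bibitem{T} \'A. Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.} 141 (2013).

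\end{thebibliography}

\end{document}
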